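# How Much Can a Supervised Topic Model Beat Linear Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods predict a document's response by recovering a supervised LDA (sLDA) model from third-order moments and then running posterior inference. Second-order moments already determine the best linear regression on word counts. We determine how much better the Bayes predictor can be, measured by the largest ratio of excess risks over all vocabularies, topic matrices and regression vectors. For documents of $M$ words and a given Dirichlet mass $\alpha_0$, we compute this ratio exactly. It equals $(M+1)^2/(M+3)$ when $\alpha_0=1$. If every Dirichlet parameter is at least $\alpha>2$, the ratio is at most $\alpha/(\alpha-2)$, and this constant is optimal. For $k$ topics with a common parameter $\alpha\le2$, we determine the ratio up to constant factors for all $k$ and $M$. Its order changes at $\alpha=1/2$, $1$ and $2$, with a logarithmic factor at each transition. The classical "bars" topics are extremal in every regime.

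## 1 Introduction

Latent Dirichlet allocation (LDA) [1] describes a document by its proportions of a few topics. Supervised LDA [2] also uses the topics to predict a response, such as the rating attached to a review. Ren, Wang and Zhu [3] showed that the parameters of sLDA can be recovered by tensor decomposition. They then predict the response of a new document by Gibbs sampling.

A much simpler alternative is to regress the response on the word counts. This requires neither a tensor decomposition nor a sampler. If the topics have disjoint supports, it is exactly Bayes optimal. If they overlap, posterior inference can use the rest of a document to interpret an ambiguous word. Recovery guarantees do not say how much this is worth.

In this paper, we give the topic model every advantage: it is correctly specified, its parameters are known, and inference is exact. We ask by what factor it can then reduce the excess risk of linear regression. We call the largest such factor the *gain*.

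We first find two exact constants. One applies when the total Dirichlet mass is fixed, as with the prior $(1/k,\dots,1/k)$ used in [3]. With that prior, 100 words, enough topics and no response noise, the Bayes predictor can explain more than 98% of the response variance while every linear predictor explains none. The other constant applies when all Dirichlet parameters exceed 2. Linear regression is then within a constant factor of optimal, however the topics overlap.

We then determine the order of the gain for every symmetric prior. For example, the uniform prior on the simplex gives
$$\min\{k,\sqrt{m\log m}\},\qquad m=3+M/k.$$

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 presents the exact constants, Section 5 presents the phase diagram, and Section 6 concludes. The appendices contain the proofs.

## 2 Related Work

The moment method of [3] concerns the parameters shared by a corpus. So do its recent developments, which remove linear independence assumptions [4] or provide confidence intervals when $\alpha_0$ is unknown [5].

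For a single document, Arora et al. [6] recover sparse topic proportions by thresholding a linear estimator, under a condition-number assumption. Bing et al. [7] prove minimax guarantees for maximum likelihood. Tosh et al. [8] construct nonlinear representations on which linear models can recover posterior information. To our knowledge, the worst-case ratio between the linear and Bayes risks has not been studied.

Outside topic modeling, linearity of the posterior mean is tied to conjugacy [9]. Dytso, Fauß and Poor study it for vector Poisson observations [10], and compare linear risks with information bounds in the scalar case [11]. Affine estimators of linear functionals are nearly *minimax* over convex parameter sets [12, 13]. Our results show when the corresponding statement holds for the Bayes risk under a symmetric Dirichlet prior.

Several of our ingredients are classical. The bars are the test example of Griffiths and Steyvers [14]. Our information inequality is a weighted van Trees inequality [15, 16]. The number $\alpha/(\alpha-2)$ is the variance of a Gamma law times its Fisher information for location, a familiar efficiency ratio [17]. The rate $k^{-1/\alpha}$ and the logarithm at $\alpha=2$ are familiar from endpoint estimation [18]. Our contribution is to show that these quantities give the worst case over all topic matrices, and to find the dependence on document length. That dependence produces the transitions at $1/2$ and $1$.

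## 3 Preliminaries

### 3.1 Supervised LDA

We use the model of [3]. The topic matrix $O\in\mathbb R^{V\times k}$ has $k\ge2$ probability vectors as columns and no zero row. A document has proportions $h\sim\mathrm{Dir}(\boldsymbol\alpha)$. Given $h$, its one-hot words $\mathbf x_1,\dots,\mathbf x_M$ are independent with distribution $Oh$. Its response is
$$y=\theta+\text{noise},\qquad \theta=\eta^\top h,$$
where the noise is independent, with mean zero and variance $\sigma^2$.

Put $\alpha_0=\sum_i\alpha_i$ and $p=\boldsymbol\alpha/\alpha_0$. After shifting the response, we assume $p^\top\eta=0$ and $\eta\neq0$.

**Definition 1.** Let $\bar{\mathbf x}=M^{-1}\sum_j\mathbf x_j$. The linear risk, the Bayes risk and the gain are
$$R_L=\min_{b_0,b}\mathbb E(\theta-b_0-b^\top\bar{\mathbf x})^2,\qquad R_B=\mathbb E\operatorname{Var}(\theta\mid\mathbf x_1,\dots,\mathbf x_M),$$
$$G(\boldsymbol\alpha,M)=\sup_{V,O,\eta}R_L/R_B .$$
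We write $G_\alpha(k,M)$ when all $\alpha_i$ equal $\alpha$.

The mean squared errors for predicting $y$ are $\sigma^2+R_L$ and $\sigma^2+R_B$.

### 3.2 The bars model

**Definition 2.** Let the prior be symmetric and let $2n\le k$. The *bars model of side $n$* has a word for each cell of an $n\times n$ grid. Each row gives a topic uniform on that row, with coefficient $+1$. Each column gives a topic uniform on that column, with coefficient $-1$. Each remaining topic has one private word and coefficient $0$.

### 3.3 Notations

On $\mathbb R^k$ we use the inner product $\langle u,u'\rangle=\sum_ip_iu_iu'_i$ and its norm. Let $q=Op$, and let $\pi_{vi}=O_{vi}p_i/q_v$ be the probability of topic $i$ given the single word $v$. Define
$$\bar u_v=\sum_i\pi_{vi}u_i,\qquad (Ku)_i=\sum_vO_{vi}\bar u_v .$$
The operator $K$ is self-adjoint, fixes constants, and satisfies
$$0\le\langle u,Ku\rangle=\sum_vq_v\bar u_v^2\le\|u\|^2 .$$
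In the bars model $K\eta=0$, since each cell is equally likely to come from its row or its column.

For symmetric priors, $c$, $C$ and the constants implicit in $\lesssim$ and $\asymp$ depend only on $\alpha$. Gamma variables have unit scale.

## 4 Two Exact Constants

### 4.1 The linear risk

A standard least-squares calculation gives the linear risk in closed form.

**Proposition 1.** *We have $R_L=\langle\eta,\varphi(K)\eta\rangle$, where*
$$\varphi(\lambda)=\frac{\alpha_0+1-\lambda}{(\alpha_0+1)(\alpha_0+1+(M-1)\lambda)}\le\frac1{\alpha_0+1+M\lambda}.$$

In particular, $R_L=\operatorname{Var}\theta$ in the bars model, so no linear predictor improves on a constant.

### 4.2 Fixed Dirichlet mass

**Theorem 1.** *Fix $\alpha_0>0$ and $M\ge1$, and put $\tilde M=M+\alpha_0$. The supremum of $G(\boldsymbol\alpha,M)$ over all $k$ and all priors of mass $\alpha_0$ is*
$$G^*=\frac{\tilde M}{\alpha_0}\left(1+\frac{(\alpha_0+1)M}{\tilde M(\tilde M-1)}\right)^{-1}.$$
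*It is approached by the bars model with $k=2n\to\infty$ and $\alpha_i=\alpha_0/k$.*

**Remark 1.** For $\alpha_0=1$ this gives $G^*=(M+1)^2/(M+3)$. The leading factor $\tilde M/\alpha_0$ would be attained by an oracle that knew the topic of every word. The correction comes from words whose topic occurs only once in the document.

### 4.3 Priors with parameters above two

**Theorem 2.** *Let $\alpha>2$. If $\min_i\alpha_i\ge\alpha$, then for every $k,V,M,O$ and $\eta$,*
$$R_L\le\frac{\alpha}{\alpha-2}\,R_B .$$
*The constant is optimal: $G_\alpha(k,k^3)\to\alpha/(\alpha-2)$ as $k\to\infty$.*

**Remark 2.** In terms of the predictive $R^2$ reported in [3], Theorem 2 gives the population bound
$$pR^2_{\rm Bayes}-pR^2_{\rm linear}\le\frac2\alpha\,(1-pR^2_{\rm linear}).$$

## 5 The Phase Diagram

### 5.1 Main result

**Theorem 3.** *Fix $\alpha\in(0,2)$. For all $k\ge2$ and $M\ge1$, with $m=3+M/k$,*
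$$G_\alpha(k,M)\asymp\min\{k^{2/\alpha-1},\,g_\alpha(m)\},$$
*where*
$$g_\alpha(m)=\begin{cases}m,&0<\alpha<1/2,\\ m/\log m,&\alpha=1/2,\\ m^{(2-\alpha)/(1+\alpha)},&1/2<\alpha<1,\\ \sqrt{m\log m},&\alpha=1,\\ m^{1-\alpha/2},&1<\alpha<2.\end{cases}$$
*For $\alpha=2$, we have $G_2(k,M)\asymp\log\min\{k,m\}$. In each case, a bars model of suitable side attains the stated order.*

**Remark 3.** All three theorems remain true if the topics must have anchor words, and hence be linearly independent. Move mass $\varepsilon$ from each topic to a new private word. This replaces $K$ by $(1-\varepsilon)K+\varepsilon I$, so $R_L$ changes continuously. By coupling the documents, $R_B$ increases by at most $4M\varepsilon\max_i\eta_i^2$. Letting $\varepsilon\to0$ recovers the same supremum.

**Remark 4.** A large gain does require overlapping topics. If $K\succeq\lambda I$ with $\lambda>0$, then Proposition 1 and inequality (2) below give $R_L/R_B\le(1+1/\alpha_0)/\lambda$.

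### 5.2 Where the transitions come from

The following picture guides the proof. Write $X_i$ and $Y_j$ for the unnormalized Gamma weights of the rows and columns. Cell $(i,j)$ occurs at a rate proportional to $X_i+Y_j$. The likelihood is unchanged by the shift $(X,Y)\mapsto(X+t,Y-t)$, although the response changes. A nonlinear predictor can locate the shift because the smallest weights must lie just above zero.

For $\alpha>2$, small weights are too rare to change the order of the risk. For $1<\alpha<2$, column totals locate them at the optimal rate. For $\alpha<1$, it is better to measure a light column against light rows, where the counting noise is smaller. The light columns must then be compared with typical ones through a chain of intermediate scales. The finest scale dominates the error of this chain when $\alpha>1/2$, and the coarsest dominates when $\alpha<1/2$.

Appendix C constructs these estimators. Appendix B shows that no topic matrix does better.

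## 6 Conclusions and Discussions

We have determined the largest advantage of exact sLDA prediction over linear regression on word counts. Under a symmetric prior it is bounded uniformly in $k$ and $M$ exactly when $\alpha>2$. When $\alpha<1/2$, it can be of the same order as the advantage of knowing every topic assignment.

These are worst-case population results. They do not measure the gain on a particular corpus, or the benefit of a topic model when labels are scarce. The estimators in Appendix C serve to bound the Bayes risk, and some use exhaustive search. The constants in Theorem 3 are not uniform in $\alpha$. A natural next question is how the diagram changes when the competing regression may also use word pairs.

## Appendix A: Proofs of Proposition 1 and Theorem 1

### A.1 The linear risk

If $u$ and $u'$ are orthogonal to constants, then $\mathbb E[(u^\top h)(u'^\top h)]=\langle u,u'\rangle/(\alpha_0+1)$. We may take $q^\top b=0$, and then
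$$\operatorname{Cov}(\theta,b^\top\bar{\mathbf x})=\frac{\langle\eta,O^\top b\rangle}{\alpha_0+1},\qquad \operatorname{Var}(b^\top\bar{\mathbf x})=\frac{\sum_vq_vb_v^2}{M}+\frac{M-1}{M}\,\frac{\|O^\top b\|^2}{\alpha_0+1}.$$

The map $O^\top:L^2(q)\to L^2(p)$ has adjoint $u\mapsto\bar u$, and their composition is $K$. The least-squares problem therefore separates in the singular vectors of $O^\top$. A unit component of $\eta$ with eigenvalue $\lambda$ contributes
$$\frac1{\alpha_0+1}\left(1-\frac{M\lambda}{\alpha_0+1+(M-1)\lambda}\right)=\varphi(\lambda).$$
Finally, $1/\varphi(\lambda)=\alpha_0+1+M\lambda(\alpha_0+1)/(\alpha_0+1-\lambda)$, which gives the inequality. ∎

### A.2 The upper bound

Put
$$\beta_0=\frac{\alpha_0}{(\alpha_0+1)\tilde M},\qquad \beta_1=\frac{\alpha_0M}{(\tilde M-1)\tilde M^2}.$$
Then $1/G^*=(\alpha_0+1)(\beta_0+\beta_1)$. This is at most 1 because $\tilde M\ge\alpha_0+1$.

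Let $z_1,\dots,z_M$ be the topic assignments. Conjugacy gives $\mathbb E[\theta\mid z]=\tilde M^{-1}\sum_j\eta_{z_j}$, which has variance $M\|\eta\|^2/((\alpha_0+1)\tilde M)$. Since $h$ and the words are independent given $z$,
$$R_B=\beta_0\|\eta\|^2+\tilde M^{-2}\,\mathbb E\operatorname{Var}\Big(\sum_j\eta_{z_j}\,\Big|\,\text{words}\Big).\tag{1}$$

By the Pólya urn representation [19], we may generate $z$ by drawing a Chinese restaurant partition of $[M]$ with parameter $\alpha_0$ and giving its blocks independent labels with law $p$. The expected number of singleton blocks is $M\alpha_0/(\tilde M-1)$.

Reveal the partition and the labels of all larger blocks. This can only reduce the expected variance in (1). The singleton labels remain conditionally independent, and a singleton showing word $v$ has label distribution $\pi_{v\cdot}$. Each contributes $\|\eta\|^2-\langle\eta,K\eta\rangle$ on average. Hence
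$$R_B\ge\langle\eta,(\beta_0I+\beta_1(I-K))\eta\rangle.\tag{2}$$

It remains to check that $\varphi(\lambda)\le G^*(\beta_0+\beta_1(1-\lambda))$ on $[0,1]$. Equality holds at 0. The inequality holds at 1 because $\varphi(1)=\beta_0$ and $G^*\ge1$. It holds in between because $\varphi$ is convex.

### A.3 Completing the proof

In the bars model with $k=2n$, we have $\|\eta\|=1$ and $R_L=1/(\alpha_0+1)$. Each block of the partition chooses an orientation and a uniform index in $[n]$. Each word then chooses a uniform position on its bar. These at most $2M$ indices are distinct with probability at least $1-2M^2/n$.

Count the words that share a row with another word, and subtract the number that share a column with another word. When the indices are distinct, the result is the sum of $\eta_{z_j}$ over all words outside singleton blocks. The singleton signs are independent and centered, and the error in estimating $\sum_j\eta_{z_j}$ never exceeds $2M$. Thus (1) gives
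$$R_B\le\beta_0+\beta_1+8M^2/n .$$
Letting $n\to\infty$ proves Theorem 1. ∎

## Appendix B: Upper Bounds in Theorems 2 and 3

### B.1 An information inequality

Write $h=X/S$, where the $X_i\sim\mathrm{Gamma}(\alpha_i)$ are independent and $S=\sum_iX_i$. The following is a form of the inequality in [15, 16].

**Lemma 1.** *Let $\psi:(0,\infty)^k\to\mathbb R^k$ be locally Lipschitz, with $\psi_i$, $\psi_i/X_i$ and $\partial_i\psi_i$ square integrable under the law of $X$. Put*
$$D_\psi=\sum_i\Big[\partial_i\psi_i+\Big(\frac{\alpha_i-1}{X_i}-1\Big)\psi_i\Big].$$
*Then*
$$\Big(\mathbb E\sum_i\frac{\psi_i(\eta_i-\theta)}S\Big)^2\le R_B\left(\mathbb ED_\psi^2+M\,\mathbb E\sum_v\frac{(O\psi)_v^2}{S\,(OX)_v}\right).\tag{3}$$

*Proof.* Let $\rho$ be the density of $X$, let $P_X(d)$ be the probability of document $d$, and let $\hat\theta$ be the Bayes predictor. Put $F_i=\psi_i\,\rho\,P_X(d)(\hat\theta(d)-\theta)$.

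Both $X_i\partial_i\theta$ and $X_i\partial_i\log P_X(d)$ are bounded. So $F_i$, $F_i/X_i$ and $\partial_iF_i$ are Lebesgue integrable. On almost every line parallel to the $i$-th axis, $F_i$ therefore has limits at $0$ and $\infty$, and both are zero. Hence $\int\partial_iF_i=0$. Summing over $i$ and $d$ gives
$$\mathbb E[\psi\cdot\nabla\theta]=\mathbb E\big[(\hat\theta-\theta)(D_\psi+\psi\cdot\nabla\log P_X)\big].$$

Given $X$, the term $\psi\cdot\nabla\log P_X$ is a sum of $M$ independent centered copies of $(O\psi)_v/(OX)_v$, with $v\sim Oh$. It is thus orthogonal to $D_\psi$, and its second moment is at most the last term of (3). Apply Cauchy–Schwarz and use $\partial_i\theta=(\eta_i-\theta)/S$. ∎

For the rest of this appendix, put
$$Q=(\alpha_0+1)I+MK,\qquad u=Q^{-1}\eta .$$
Then $p^\top u=0$, and Proposition 1 gives
$$\langle u,\eta\rangle=\langle u,Qu\rangle\ge R_L.\tag{4}$$

### B.2 The inequality in Theorem 2

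Take $\psi_i=Sp_iu_i$, which is admissible because $\alpha_i>2$. The left side of (3) is $\langle u,\eta\rangle^2$, and $D_\psi=\sum_ip_iu_i(\alpha_i-1)/h_i$. For $i\ne j$,
$$\mathbb E\frac1{h_ih_j}=\frac{(\alpha_0-1)(\alpha_0-2)}{(\alpha_i-1)(\alpha_j-1)},\qquad \mathbb E\frac1{h_i^2}=\frac{(\alpha_0-1)(\alpha_0-2)}{(\alpha_i-1)(\alpha_i-2)}.$$
Since $p^\top u=0$, it follows that
$$\mathbb ED_\psi^2=(\alpha_0-1)(\alpha_0-2)\sum_i\frac{p_i^2u_i^2}{\alpha_i-2}\le\frac\alpha{\alpha-2}(\alpha_0+1)\|u\|^2 .$$

The last term of (3) is $M\sum_vq_v^2\bar u_v^2\,\mathbb E[1/(Oh)_v]$. By Jensen's inequality,
$$\mathbb E\frac{q_v}{(Oh)_v}\le\sum_i\pi_{vi}\,\mathbb E\frac{p_i}{h_i}\le\frac\alpha{\alpha-1}.$$
So (3) yields $\langle u,\eta\rangle^2\le\frac\alpha{\alpha-2}R_B\langle u,Qu\rangle$. Now use (4). ∎

### B.3 Fields that vanish at the boundary

From now on the prior is symmetric. In the rest of this appendix, $\alpha\le2$.

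**Lemma 2.** *Let $w$ be concave, nondecreasing and Lipschitz on $[0,\infty)$, with $w(0)=0$ and $w(1)=1$. Put $J=\mathbb E[w(X_1)^2/X_1^2]$.*

*(a) Suppose that $(w(x')-w(x))_+^2\le x'\kappa(x,x')$, where $\kappa\ge0$ is nonincreasing in $x'$. Put $H=\mathbb E\kappa(X_1,X_2)$. Then $G_\alpha(k,M)\lesssim J+mH$.*

*(b) Suppose that $w(x)=\min\{x/s,1\}$, where $s\le1$ and $k\,\mathbb P(X_1<s)\le1/4$. Then $G_\alpha(k,M)\lesssim J$.*

*Proof.* Write $w_i=w(X_i)$ and take $\psi_i=u_iW_i$, where
$$W_i=\sqrt S\,w_i\ \text{ in (a)},\qquad W_i=\sqrt S\prod_jw_j\ \text{ in (b)}.$$
Both fields are admissible. Concavity gives $w'(x)\le w(x)/x$, as well as $w(x)\ge x$ on $[0,1]$ and $w(x)\le x$ on $[1,\infty)$. In particular, $J\gtrsim1$ and $\mathbb E[w_1^2/X_1]\lesssim J$. We bound the three terms of (3) in turn.

*The left side.* We have $\eta_i-\theta=\sum_{j\ne i}h_j(\eta_i-\eta_j)$. By symmetry, the expectation on the left is $\gamma k^2\langle u,\eta\rangle$, where
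$$\gamma=\mathbb E[W_1h_2/S]=(k-1)^{-1}\,\mathbb E[W_1(1-h_1)/S].$$
Consider the event that $X_1,X_2\in[1,2]$ and $\sum_{j\ge3}X_j\le4k\alpha$. In case (b), also require $X_j\ge s$ for all $j\ge3$. The event has probability at least $\frac12\mathbb P(1\le X_1\le2)^2$. On it, $W_1\ge\sqrt S$, $1-h_1\ge1/3$ and $S\lesssim k$. Thus $\gamma\gtrsim k^{-3/2}$, and the left side of (3) is $\gtrsim k\langle u,\eta\rangle^2$.

*The prior term.* We have $D_\psi=\sum_iu_iD_i$, where the $D_i$ are exchangeable and $|D_i|\lesssim\sqrt S\,w_i(1+1/X_i)$. Hence $\mathbb ED_1^2\lesssim kJ$. Since $\sum_iu_i=0$,
$$\mathbb ED_\psi^2=k\|u\|^2\big(\mathbb ED_1^2-\mathbb E[D_1D_2]\big)\lesssim k^2J\|u\|^2 .$$

*The word term.* Fix $v$. Let bars and $\operatorname{Var}_\pi$ denote means and variances under the weights $\pi_i=\pi_{vi}$. In case (a),
$$\frac{(O\psi)_v^2}{S(OX)_v}=kq_v\frac{(\overline{uw})^2}{\bar X}\le2kq_v\left(\bar u^2\,\frac{\bar w^2}{\bar X}+\operatorname{Var}_\pi(u)\,\frac{\operatorname{Var}_\pi(w)}{\bar X}\right).$$
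Cauchy–Schwarz gives $\mathbb E[\bar w^2/\bar X]\le\mathbb E[w_1^2/X_1]\lesssim J$. For the other ratio,
$$\begin{aligned}\operatorname{Var}_\pi(w)&=\sum_i\pi_i\sum_{j\ne i}\pi_j(w_j-w_i)_+^2\\&\le\sum_i\pi_i\sum_{j\ne i}\pi_jX_j\,\kappa(X_i,X_j)\\&\le\bar X\sum_{i:\,\pi_i<1}\pi_i\sum_{j\ne i}\frac{\pi_j}{1-\pi_i}\,\kappa(X_i,X_j).\end{aligned}$$
The last step is Chebyshev's sum inequality, since $X_j$ and $\kappa(X_i,X_j)$ are oppositely ordered in $j$. Therefore $\mathbb E[\operatorname{Var}_\pi(w)/\bar X]\le H$, whatever the weights $\pi$.

Summing over $v$, the word term is
$$\lesssim Mk\big(J\langle u,Ku\rangle+H\|u\|^2\big).$$
In case (b), the summand is $kq_v\bar u^2(\prod_jw_j)^2/\bar X$ and $\prod_jw_j\le\bar w$. So the same bound holds with $H=0$.

Together these estimates give $\langle u,\eta\rangle^2\lesssim R_B(J+mH)\langle u,Qu\rangle$. Now use (4). ∎

### B.4 Completing the upper bound

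For $w(x)=\min\{x/s,1\}$ with $s\le1$, we may take $\kappa(x,x')=\mathbf 1\{x<s\}/\max\{x',s\}$. Integrating against the Gamma density gives
$$J\lesssim\begin{cases}s^{\alpha-2},&\alpha<2,\\ \log(e/s),&\alpha=2,\end{cases}\qquad H\lesssim\begin{cases}s^{2\alpha-1},&\alpha<1,\\ s\log(e/s),&\alpha=1,\\ s^\alpha,&\alpha>1.\end{cases}$$

Lemma 2(b) with $s=ck^{-1/\alpha}$ gives all the bounds in terms of $k$. For $\alpha>1/2$, Lemma 2(a) gives the bounds in terms of $m$ on choosing
$$s=\begin{cases}m^{-1/(1+\alpha)},&1/2<\alpha<1,\\ (m\log m)^{-1/2},&\alpha=1,\\ m^{-1/2},&1<\alpha\le2.\end{cases}$$
For $\alpha<1/2$, Theorem 1 gives $G_\alpha(k,M)\le1+M/(k\alpha)\lesssim m$.

For $\alpha=1/2$, take $s=m^{-1/2}$, $\ell=\log(1+1/s)$ and $w(x)=\ell^{-1}\log(1+x/s)$. We have $w(x')-w(x)\le\ell^{-1}\log(1+x'/(x+s))$ and $\log^2(1+t)\le Ct(1+t)^{-3/4}$. So Lemma 2(a) applies with
$$\kappa(x,x')=C\ell^{-2}(x+s)^{-1/4}(x+s+x')^{-3/4}.$$
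Integrating first in $x'$ gives $H\lesssim\ell^{-2}\,\mathbb E(X_1+s)^{-1/2}\lesssim1/\ell$. Also $J\lesssim s^{-3/2}=m^{3/4}$. Hence $G_{1/2}(k,M)\lesssim m/\log m$. ∎

## Appendix C: Lower Bounds in Theorems 2 and 3

### C.1 Reduction to Poisson tables

Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent $\mathrm{Gamma}(\alpha)$ variables, and put $\nu=\tau/n$ for some $\tau>0$. Given these variables, observe two tables $N$ and $N'$ with independent entries
$$N_{ij},\,N'_{ij}\sim\mathrm{Poisson}(\nu(X_i+Y_j)).$$
In this appendix, $\bar X_A$ is the average of the $X_i$ over $A$, and $\bar X=\bar X_{[n]}$. Let $\mathcal E(n,\tau)$ be the least mean squared error for estimating $\bar X-\bar Y$ from the tables.

**Lemma 3.** *In the bars model of side $n$,*
$$\frac{R_L}{R_B}\ge\left(1-\frac{2\tau(\alpha_0+2)}M\right)\frac{2\alpha}{n\,\mathcal E(n,\tau)} .$$

*Proof.* Use $X$ and $Y$ as the weights of the row and column topics, and let $S$ be the total weight of all $k$ topics. Then $S\theta=n(\bar X-\bar Y)$, and $S$ is independent of $h$. Since $R_L=\mathbb E\theta^2$, we get $R_L\,\mathbb ES^2=2n\alpha$.

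Draw an infinite sequence of words given $h$, and draw $M'\sim\mathrm{Poisson}(2\tau S)$. Splitting the grid words among the first $M'$ words by fair coins produces the two tables.

The variables $S$, $M'$ and the coins are jointly independent of $h$ and the word sequence. Condition on them, with $M'\le M$. An estimator of $S\theta$, divided by $S$, then predicts $\theta$ from at most $M$ words. Consequently
$$n^2\mathcal E(n,\tau)\ge R_B\,\mathbb E[S^2\mathbf 1\{M'\le M\}]\ge R_B\big(\mathbb ES^2-2\tau\,\mathbb ES^3/M\big).$$
Finally, $\mathbb ES^3=(\alpha_0+2)\mathbb ES^2$. ∎

### C.2 Finding light rows and columns

**Lemma 4.** *Let $\alpha\le1$, let $1\le a\le n/2$ be an integer, and put $r=(a/n)^{1/\alpha}$. Suppose that $\zeta:=\nu ar\ge1$. Choose sets $A$ of $a$ rows and $B$ of $a$ columns to minimize the total of $N$ on $A\times B$. Then $T=(\bar X_A+\bar Y_B)/r$ satisfies $\mathbb P(T>t)\le Ce^{-ct^\alpha}$.*

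*Proof.* We may assume $t\ge1$. We first show that some block has a small count.

For $\alpha\le1$, we have $\mathbb P(X_1>x)\le e^{-cx^\alpha}$ for all $x\ge0$. Form $2a$ disjoint groups of $\lfloor n/(2a)\rfloor$ rows. If fewer than $a$ rows have weight at most $tr/64$, then at least $a$ groups contain no such row. This has probability at most $4^ae^{-cat^\alpha}$, and the same holds for columns.

Outside these two events, there is an $a\times a$ block, determined by $X$ and $Y$, whose count has mean at most $a\zeta t/32$. By the Poisson Chernoff bound, that count exceeds $a\zeta t/8$ with probability at most $e^{-a\zeta t/16}$.

Next we show that no heavy block has so small a count. A fixed block $A'\times B'$ has conditional mean $\Lambda=\nu a^2(\bar X_{A'}+\bar Y_{B'})$. If $\Lambda>a\zeta t$, its count is at most $a\zeta t/8$ with conditional probability at most
$$e^{a\zeta t/8-\Lambda/2}\le e^{-a\zeta t/8}e^{-\Lambda/4}.$$
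Taking expectations and summing over blocks gives at most
$$e^{-a\zeta t/8}\binom na^2(1+\nu a/4)^{-2\alpha a}\le e^{-a\zeta t/8}\big(e(4/\zeta)^\alpha\big)^{2a}.$$

If none of these exceptional events occurs, the minimizing block has $T\le t$. Since $\zeta\ge1$, their total probability is at most $(Ce^{-ct^\alpha})^a$, which implies the claim. ∎

### C.3 Estimation for $\alpha<2$

**Lemma 5.** *Put $s=n^{-1/\alpha}$ and*
$$\tau_n=\begin{cases}s^{\alpha-2},&\alpha<1/2,\\ n^3\log n,&\alpha=1/2,\\ s^{-1-\alpha},&1/2<\alpha<1,\\ n^2/\log n,&\alpha=1,\\ s^{-2},&1<\alpha<2.\end{cases}$$
*Then $\mathcal E(n,\tau_n)\lesssim s^2$ for $n\ge n_0(\alpha)$.*

*Proof.* By symmetry between rows and columns, it suffices to estimate $\bar Y$ with mean squared error $O(s^2)$.

**The case $\alpha<1$.** Let $a_1>\dots>a_d=1$ be the powers of two not exceeding $n/2$, and put $r_l=(a_l/n)^{1/\alpha}$. Since $\nu a_lr_l=\tau_nr_l^{1+\alpha}\ge\tau_ns^{1+\alpha}\ge1$, Lemma 4 supplies sets $A_l,B_l$ of size $a_l$. Set $B_0=[n]$.

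Let $\mu(A,B)$ be the average of $N'_{ij}/\nu$ over $A\times B$, and define
$$\hat Y=\sum_{l=1}^d\big[\mu(A_l,B_{l-1})-\mu(A_l,B_l)\big].$$
Given $(X,Y,N)$, the mean of $\mu(A,B)$ is $\bar X_A+\bar Y_B$. So the conditional mean of $\hat Y$ telescopes to $\bar Y-\bar Y_{B_d}$. By Lemma 4, $\mathbb E\bar Y_{B_d}^2\lesssim s^2$.

Each of the two blocks at level $l$ has at least $a_l^2$ cells and satisfies $\mathbb E(\bar X_A+\bar Y_B)\lesssim r_l$. Take a block $A\times B$ at level $l$ and a block $A'\times B'$ at level $l'\ge l$. The conditional covariance of their counts is the Poisson mean of their intersection, which is at most that of $A'\times B'$. Hence
$$0\le\operatorname{Cov}\big(\mu(A,B),\mu(A',B')\mid X,Y,N\big)\le\frac{\bar X_{A'}+\bar Y_{B'}}{\nu a_l^2}.$$
Since the $r_l$ decrease geometrically,
$$\mathbb E\operatorname{Var}(\hat Y\mid X,Y,N)\lesssim\sum_l\sum_{l'\ge l}\frac{r_{l'}}{\nu a_l^2}\lesssim\frac1{n\tau_n}\sum_lr_l^{1-2\alpha}.$$
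The last sum is $O(1)$ for $\alpha<1/2$, $O(\log n)$ for $\alpha=1/2$, and $O(s^{1-2\alpha})$ for $\alpha>1/2$. In each case the bound is $O(s^2)$.

**The case $1\le\alpha<2$.** We first construct a probability vector $b$ on the rows, depending only on $N$, such that
$$\sum_ib_i^2\le\nu s,\qquad \mathbb EU^{10}\lesssim1,\quad\text{where }U=\frac{\sum_ib_i^2X_i}{\nu s^2}.\tag{5}$$
For $\alpha>1$ the uniform vector works, with $U=\bar X$.

For $\alpha=1$, let $a_1>\dots>a_d$ be the powers of two in $[\sqrt n,n/2]$, so that $d\asymp\log n$. Lemma 4 applies because $\zeta=a_l^2/\log n\ge1$. Let $A_l$ and $T_l$ be the resulting row sets and variables, and put
$$b=\frac1d\sum_l\frac{\mathbf 1_{A_l}}{a_l}.$$
Then $\sum_ib_i^2\le\max_ib_i\le n^{-1/2}\le1/\log n=\nu s$. Moreover,
$$\sum_ib_i^2X_i\le\frac2{d^2}\sum_{l\le l'}\frac{\bar X_{A_{l'}}}{a_l}\le\frac4{d^2n}\sum_{l}T_{l}.$$
Thus $U\lesssim d^{-1}\sum_lT_l$, and (5) follows from Lemma 4 and Minkowski's inequality.

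Now put
$$Z_j=\nu^{-1}\sum_ib_iN'_{ij}=Y_j+b^\top X+\varepsilon_j,\qquad \hat Y=\bar Z-\min_jZ_j .$$
Then $\hat Y-\bar Y=\bar\varepsilon-\xi$, where $\xi=\min_j(Y_j+\varepsilon_j)$.

Write $\omega_j=Y_j/s$. Given $(X,Y,N)$, the $\varepsilon_j$ are independent and centered, with variances at most $s^2(U+\omega_j)$. Since $ns\ge1$, it follows that $\mathbb E\bar\varepsilon^2\lesssim s^2$.

For the positive part of $\xi$, let $j^*$ minimize $Y_j$. We have $\mathbb P(\omega_{j^*}>t)\le e^{-c\min\{t^\alpha,t\}}$. Therefore
$$\mathbb E\xi_+^2\le\mathbb E(Y_{j^*}+\varepsilon_{j^*})^2\lesssim s^2 .$$

For the negative part, use $e^{-x}-1+x\le x^2/2$ for $x\ge0$. This shows that a nonnegative combination of independent Poisson variables has a sub-Gaussian lower tail with its own variance. So, for $t\ge1$,
$$\begin{aligned}\mathbb P(\xi<-ts\mid X,Y,N)&\le\sum_j\exp\Big(-\frac{(\omega_j+t)^2}{2(U+\omega_j)}\Big)\le\sum_j\exp\Big(-\frac{\omega_j+t}{2(U+1)}\Big)\\&\lesssim t^{-3}(U+1)^5\sum_j(1+\omega_j)^{-2}.\end{aligned}$$
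The last sum has independent terms in $[0,1]$ and mean $ns^2\,\mathbb E(Y_1+s)^{-2}\lesssim ns^\alpha=1$. Its second moment is therefore bounded. Cauchy–Schwarz and (5) give $\mathbb P(\xi<-ts)\lesssim t^{-3}$, so $\mathbb E\xi_-^2\lesssim s^2$. ∎

### C.4 Estimation for $\alpha\ge2$

**Lemma 6.** *If $\alpha>2$, then $\limsup_n n\,\mathcal E(n,n)\le2(\alpha-2)$. If $\alpha=2$, then $n\,\mathcal E(n,n)\lesssim1/\log n$ for $n\ge2$.*

*Proof.* Put $s=n^{-1/12}$ and $J_s=\mathbb E(Y_1+s)^{-2}$. Define $f(x)=-1/(J_s(x+s))$ for $x\ge0$, and continue $f$ along its tangent for $x<0$. Then $\mathbb Ef'(Y_1)=1$, $|f'|\lesssim s^{-2}$, and $f'$ has Lipschitz constant $O(s^{-3})$.

Let $Z_j=n^{-1}\sum_iN_{ij}=\bar X+Y_j+\varepsilon_j$. Given $(X,Y)$, the $\varepsilon_j$ are independent and centered, and $\mathbb E\varepsilon_j^4\lesssim n^{-2}$. Define
$$\hat Y=\alpha+\mathbb Ef(Y_1)-\frac1n\sum_jf(Z_j-\bar Z+\alpha).$$
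The argument of $f$ is $Y_j+\delta_j$, where $\delta_j=\varepsilon_j-(\bar\varepsilon+\bar Y-\alpha)$. We have $\bar\delta=\alpha-\bar Y$ and $\mathbb E\delta_j^4\lesssim n^{-2}$. Taylor's formula gives
$$\hat Y-\bar Y=-\frac1n\sum_j\big(f(Y_j)-\mathbb Ef(Y_1)\big)-\frac1n\sum_j(f'(Y_j)-1)\delta_j+O\Big(\frac{s^{-3}}n\sum_j\delta_j^2\Big).$$

The last term has $L^2$ norm $O(s^{-3}/n)$. Split the middle term according to the two parts of $\delta_j$. The part containing $\varepsilon_j$ has $L^2$ norm $O(s^{-2}/n)$ by conditional independence. The other part is a product of two factors with $L^4$ norms $O(n^{-1/2})$ and $O(s^{-2}n^{-1/2})$.

Define $\hat X$ in the same way from the rows. The leading terms of the two errors are independent, so
$$\sqrt{n\,\mathcal E(n,n)}\le\sqrt{2\operatorname{Var}f(Y_1)}+O(n^{-1/4}).$$
For $\alpha=2$, we have $\operatorname{Var}f(Y_1)\le1/J_s\lesssim1/\log n$. For $\alpha>2$,
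$$\operatorname{Var}f(Y_1)\longrightarrow\frac{\operatorname{Var}(1/Y_1)}{(\mathbb EY_1^{-2})^2}=\alpha-2 .\qquad∎$$

### C.5 Completing the proofs

For $\alpha>2$, take $n=\lfloor k/2\rfloor$, $\tau=n$ and $M=k^3$. Lemmas 3 and 6 give $\liminf_kG_\alpha(k,k^3)\ge\alpha/(\alpha-2)$. Together with Appendix B.2, this proves Theorem 2.

For Theorem 3, put $\tau^*=M/(4(k\alpha+2))\asymp M/k$. Whenever $2n\le k$ and $\tau\le\tau^*$, Lemma 3 gives
$$G_\alpha(k,M)\ge\frac{\alpha}{n\,\mathcal E(n,\tau)} .$$
If $k$ or $m$ is bounded, the claimed lower bound follows from $R_L\ge R_B$. So assume that both are large.

For $\alpha=2$, take $\tau=n=\lfloor\min\{k/2,\tau^*\}\rfloor$. Lemma 6 gives $G_2(k,M)\gtrsim\log\min\{k,m\}$.

For $\alpha<2$, take the largest $n\in[n_0,k/2]$ with $\tau_n\le\tau^*$. Lemma 5 gives $G_\alpha(k,M)\gtrsim n^{2/\alpha-1}$. By maximality, either $n+1>k/2$ or $\tau_{n+1}>\tau^*$. In the first case, $n^{2/\alpha-1}\gtrsim k^{2/\alpha-1}$. In the second, $m\lesssim\tau_n$, and the definitions give
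$$g_\alpha(m)\lesssim g_\alpha(\tau_n)\asymp n^{2/\alpha-1}.$$
Together with Appendix B.4, this proves Theorem 3. ∎
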